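# Minimax Prediction by Nonparametric and Varying Coefficient Modal Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Modal regression is recommended for prediction because a short interval centred at the conditional mode is the most likely to contain a new response. We determine how much coverage must be lost when the centre is estimated from $n$ observations. The candidate centres are varying coefficient functions whose coefficients have Hölder smoothness $\beta$ in a $d$-dimensional index. We assume bounded covariates, a bounded density for the index, and a conditional density with Hölder smoothness $s\ge2$ in the response. We assume neither unimodality, nor curvature at the peak, nor continuity in the covariates.

We obtain the minimax regret, uniformly over interval half-widths $w\in[0,1]$, both when a best centre is among the candidates and when it need not be. The bounds match up to constants, except at five values of $\gamma=d/\beta$, where they match up to logarithms. If the conditional mode is a candidate, the coverage lost per unit length at $w=0$ has order
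$$n^{-s/(2s+1+\gamma)}+n^{-2(s-1)/\{2s+1+(s-1)\gamma\}}.$$
The rates are attained by using a different response bandwidth at each resolution of the fitted function. For fixed dimensions and smoothness, the resulting criterion can be maximized globally in polynomial time. We also give a validation rule for unknown smoothness. For $s>2$, local polynomial modal regression with a uniform covariate kernel misses the $w=0$ rate by a power of $n$ at every non-random pair of bandwidths.

*Some key words:* Chaining; Coverage probability; Dynamic programming; Minimax regret; Modal regression; Varying coefficient model.

## 1. Introduction

Let $(z_1,y_1),\dots,(z_n,y_n)$ be a random sample, and let $f(y\mid z)$ be the conditional density of the response. Modal regression summarizes this density by its highest point. Linear models were studied by Lee (1989), Kemp and Santos Silva (2012) and Yao and Li (2014), and the local modes of a kernel estimate by Chen et al. (2016). Yao and Xiang (2016) introduced local polynomial estimators for nonparametric and varying coefficient models.

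Yao and Xiang (2016) argue that modal regression predicts better than mean or median regression. In their simulations they centre intervals of several fixed lengths at competing fits and record the coverage. Their theorems concern a different quantity, the distance from the fit to the mode, and require a negative second derivative at the peak. Coverage needs no such condition. A flat top, or two peaks of nearly equal height, makes the mode hard to locate, but it also makes a miss less costly. One would therefore like to know how much coverage every method must lose, how this depends on the length of the interval, and which method loses least.

The closest work is that of Feng, Fan and Suykens (2020). They take the expected conditional density at the predicted value as the criterion, and analyse the maximizer of a kernel estimate of it with one bandwidth. Kallus and Zhou (2018) and Ai, Fang and Xie (2024) obtain related upper bounds for continuous treatment rules, again with one bandwidth for each fit. We know of no matching lower bound for modal prediction, nor of a result that follows the dependence on the interval length. Ohn (2026) gives a minimax theory for conformal highest-density sets. Those sets are built on an estimate of the conditional density, which cannot be estimated consistently under our conditions.

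In this article we answer these questions for Hölder classes of centres, assuming only smoothness of $f$ in $y$ and a bounded design with a bounded index density. Theorems 2.1 and 2.2 give the minimax regret at every half-width in $[0,1]$ when a best centre belongs to the class. Theorem 3.1 removes that assumption. The bounds are sharp up to constants, apart from logarithms at five values of $d/\beta$. The main idea is to write the coverage of a function as a sum of increments over successive resolutions, and to estimate each increment with its own response bandwidth. Finer resolutions receive *larger* bandwidths.

Several ingredients are borrowed. Chaining goes back to Dudley (1967), and was made into an algorithm on trees by Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). Tuning each term of a telescoping sum separately is the principle of multilevel Monte Carlo (Giles, 2008). Optimization over dyadic trees follows Donoho (1997). The lower bounds use a prior of Assouad type (see Tsybakov, 2009), and the validation rule uses the method of Lepski (1991). The distinction between Theorems 2.1 and 3.1 was drawn for squared loss by Rakhlin, Sridharan and Tsybakov (2017), in whose lower bound the rate $n^{-1/(\gamma-1)}$ of Section 3 already appears.

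Section 2 presents the estimator, its computation and the minimax rate. Section 3 treats misspecified models. Section 4 covers bandwidth selection and the comparison with local polynomials, and Section 5 concludes. The technical conditions and all proofs are in the Appendix.

## 2. Multiscale Modal Regression

### 2.1. Model introduction

Write $z=(x,u)$, where $x\in[-1,1]^p$, $x_1=1$ and $u\in[0,1)^d$. For $\beta>0$, put $\gamma=d/\beta$ and
$$\mathcal M=\Big\{m(z)=\sum_{l=1}^p g_l(u)x_l:\ \|g_l\|_{C^\beta}\le1\Big\}.$$
The case $p=1$ is nonparametric regression. For $0<w\le1$ let
$$f_w(t\mid z)=\frac1{2w}\int_{t-w}^{t+w}f(y\mid z)\,dy,$$
and let $f_0=f$. Define
$$V_w(m)=\mathrm E f_w\{m(Z)\mid Z\},\qquad \mathrm{Reg}_w(\hat m)=\sup_{m\in\mathcal M}V_w(m)-\mathrm E V_w(\hat m).$$
The interval $m(Z)\pm w$ covers a new response with probability $2wV_w(m)$. Thus the regret is the coverage lost per unit length. An estimator $\hat m$ need not take values in $\mathcal M$.

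Let $\mathcal P$ be the set of distributions for which $\|f(\cdot\mid z)\|_{C^s}\le L$ for all $z$, where $s\ge2$, and $U$ has a density bounded by $L$. Let $\mathcal P_w\subset\mathcal P$ consist of those for which some $m^*\in\mathcal M$ satisfies
$$f_w\{m^*(z)\mid z\}=\max_t f_w(t\mid z)\quad\text{for almost every }z.\tag{2.1}$$
For $w=0$, (2.1) is the varying coefficient modal regression model of Yao and Xiang (2016). Under (2.1) the regret is measured against the best of all predictors.

We first describe the fitted functions. Let $\mathcal D_j$ be the partition of $[0,1)^d$ into $k_j=2^{jd}$ cubes of side $2^{-j}$, and put $\epsilon_j=2^{-j\beta}$, so that $k_j=\epsilon_j^{-\gamma}$. Fix a degree $\nu\ge\lceil\beta\rceil-1$. For $Q\in\mathcal D_j$ with lower corner $u_Q$, let $\mathbf x_Q(z)$ be the vector of the $D$ functions
$$1(u\in Q)\,x_l\,\{2^j(u-u_Q)\}^\alpha,\qquad 1\le l\le p,\quad|\alpha|\le\nu .$$
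Let $\Theta=\{-A,\dots,A\}^D$, where $A$ is the integer in Lemma A.2. An array $\theta=(\theta_Q)$ with entries in $\Theta$ defines
$$m_{\theta,j}=\sum_{i=0}^j\epsilon_i\sum_{Q\in\mathcal D_i}\theta_Q^T\mathbf x_Q,\qquad m_{\theta,-1}=0 .$$

Next we choose the bandwidths. Put
$$q_0=\frac{2s+1}{s-1},\qquad q_1=\frac{2s+1}{s},\qquad \epsilon_*=\min\big\{n^{-1/(q_0+\gamma)},\ (nw^{q_1})^{-1/(q_1+\gamma)}\big\}.$$
Terms involving $w$ are dropped from a minimum when $w=0$. For $0<\epsilon\le1$, let $h(\epsilon)$ be the largest $h\in(0,1]$ such that
$$n\epsilon^\gamma h^{2s+1}\max\{1,a(h)/\epsilon\}\le1,\qquad\text{where } a(h)=\frac{h^s}{w\vee h}.\tag{2.2}$$
Set $h_j=h(\epsilon_j)$, and let $J$ be the largest $j$ with $\epsilon_j\ge\epsilon_*$. By Lemma A.1,
$$h_j=(k_j/n)^{1/(2s+1)},\qquad 0\le j\le J .\tag{2.3}$$

Let $\phi$ be a kernel satisfying (A4) and $\phi_h(t)=h^{-1}\phi(t/h)$. Let $\phi_{h,w}$ be the convolution of $\phi_h$ with the uniform distribution on $[-w,w]$. We maximize
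$$\ell(\theta)=\frac1n\sum_{i=1}^n\sum_{j=0}^J\Big[\phi_{h_j,w}\{y_i-m_{\theta,j}(z_i)\}-\phi_{h_j,w}\{y_i-m_{\theta,j-1}(z_i)\}\Big]\tag{2.4}$$
and take $\hat m=m_{\hat\theta,J}$, where $\hat\theta$ is a maximizer.

If the $h_j$ were equal, (2.4) would collapse to the usual kernel criterion, up to a constant. The $j$th term, however, compares two functions that differ by only $O(\epsilon_j)$, and its smoothing bias carries this small factor. It can therefore bear the heavier smoothing that its $k_j$ cubes require.

### 2.2. Computation algorithm

For $Q\in\mathcal D_j$, let $S_Q$ be the contribution to (2.4) of level $j$ and the observations with $u_i\in Q$. It depends only on $\theta_Q$ and on the list $\vartheta$ of entries attached to the ancestors of $Q$.

*Upward step.* For $j=J,J-1,\dots,0$, every $Q\in\mathcal D_j$ and every $\vartheta\in\Theta^j$, compute
$$B_Q(\vartheta)=\max_{\theta_Q\in\Theta}\Big\{S_Q(\vartheta,\theta_Q)+\sum_{Q'\text{ a child of }Q}B_{Q'}(\vartheta,\theta_Q)\Big\},$$
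where the sum is empty for $j=J$.

*Downward step.* Starting at the root, read off the maximizing entries.

Since $\ell=\sum_QS_Q$, this gives a global maximizer and needs no starting value. Since $2^{Jd}\le n$, it takes $O(n^{1+d^{-1}\log_2|\Theta|}\log n)$ arithmetic operations and evaluations of $\phi_{h,w}$.

### 2.3. Theoretical properties

Put $b_n=n^{-1/(2s+1+\gamma)}$ and
$$r_n(w)=\begin{cases}
\min\{b_n^s,\ (nw^{1+\gamma})^{-1/2}\},&\gamma\le1,\\[2pt]
\min\{b_n^s,\ b_n^{s+1}/w\},&1\le\gamma\le q_1,\\[2pt]
\min\{b_n^s,\ w^{s-1}(nw^{2s+1})^{-1/\gamma},\ (nw^{q_1})^{-2/(q_1+\gamma)}\},&q_1\le\gamma\le q_0,\\[2pt]
\min\{n^{-2/(q_0+\gamma)},\ (nw^{q_1})^{-2/(q_1+\gamma)}\},&\gamma\ge q_0 .
\end{cases}\tag{2.5}$$
Throughout, $n\ge2$, and $c$ and $C$ are positive constants that depend on neither $n$, nor $w$, nor the distribution within its class.

**Theorem 2.1.** *Under conditions (A1)–(A4) in the Appendix, if $\gamma\notin\{1,q_1,q_0\}$, then for every $w\in[0,1]$,*
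$$\sup_{\mathcal P_w}\mathrm{Reg}_w(\hat m)\le Cr_n(w).$$
*At the three excluded values the bound holds with an extra factor $\log n$.*

**Theorem 2.2.** *There is a constant $L_0=L_0(s,d)$ such that, if $L\ge L_0$, then for every $\gamma>0$, every $w\in[0,1]$ and every estimator $\bar m$,*
$$\sup_{\mathcal P_w}\mathrm{Reg}_w(\bar m)\ge cr_n(w).$$
*The bound remains true if $U$ is known to be uniform and the maximizer in (2.1) is required to be unique.*

In particular, the rates for the mode and for an interval of fixed length $w>0$ are
$$r_n(0)=n^{-s/(2s+1+\gamma)}\vee n^{-2/(q_0+\gamma)},\qquad r_n(w)\asymp n^{-1/2}\vee n^{-(s+1)/(2s+1+\gamma)}\vee n^{-2/(q_1+\gamma)}.$$
For a scalar index with $\beta=2$ and $s=3$, the rate is $\min(n^{-2/5},n^{-1/2}w^{-3/4})$. In that case predicting with intervals shorter than $n^{-2/15}$ is as hard as predicting with the mode itself.

All the cases in (2.5) come from one calculation. At accuracy $\epsilon$, a member of $\mathcal M$ can move independently on about $\epsilon^{-\gamma}$ cubes. On each cube, a perturbation of the density with width $h$ and height $h^s$ cannot be detected if $n\epsilon^\gamma h^{2s+1}\le1$. A suitable perturbation of this $L_2$ size changes the value of moving the centre by $\epsilon$ by an amount of order
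$$\rho(\epsilon,h)=a(h)\{(\epsilon\wedge h)(\epsilon\wedge W)\}^{1/2},\qquad W=w\vee h .$$
Write $R(\epsilon)=\rho\{\epsilon,h(\epsilon)\}$. Then $r_n(w)$ is the maximum of $R$ over $[\epsilon_*,1]$. Finer resolutions cost only $O(\epsilon_*^2)$, because the slope of $f_w$ vanishes at $m^*$.

## 3. Modal Regression Under Misspecification

Model (2.1) may well be false. The global mode of a smooth conditional density jumps when one peak overtakes another, and a centre that is best for one width need not be best for another. We now drop (2.1) and compete with the best member of $\mathcal M$.

Put $b_n'=n^{-1/\{2s+1+(s-1)\gamma\}}$ and
$$\tilde r_n(w)=\begin{cases}
n^{-1/(\gamma-1)},&\gamma\ge q_0+2,\\[2pt]
w^{s-1}(nw^{3s})^{-1/(\gamma-1)},&q_1+2\le\gamma\le q_0+2\text{ and }w\ge b_n',\\[2pt]
r_n(w),&\text{otherwise}.
\end{cases}\tag{3.1}$$

The slope of $f_w$ at the competing function need no longer vanish, so resolutions finer than $J$ now matter. We handle them by a damped gradient step. Suppose a second, independent sample $(z_i',y_i')$ of size $n$ is available; splitting a sample changes the rates only by constants.

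Let $J'$ be the smallest $j\ge J$ with $\epsilon_{j+1}\le\tilde r_n(w)$. For $J<j\le J'$ and $Q\in\mathcal D_j$, put
$$\lambda_j=\frac{\epsilon_j}{a(h_j)},\qquad \hat G_Q(\theta)=-\frac{k_j}n\sum_{i=1}^n\phi_{h_j,w}'\{y_i'-m_{\theta,J}(z_i')\}\,\mathbf x_Q(z_i').$$
For a step size $\eta>0$, and with sums over these $j$ and $Q$, define
$$\tau_\theta=\eta\sum_j\lambda_j\sum_Q\hat G_Q(\theta)^T\mathbf x_Q,\qquad N_\theta^2=\int\Big\{\eta\sum_j\lambda_j\sum_Q\|\hat G_Q(\theta)\|_1\,1(u\in Q)\Big\}^2du .$$
Let $\tilde\theta$ maximize $\ell(\theta)+\ell_+(\theta)-N_\theta^2$, where
$$\ell_+(\theta)=\frac1n\sum_{i=1}^n\Big[\phi_{h_J,w}\{y_i-m_{\theta,J}(z_i)-\tau_\theta(z_i)\}-\phi_{h_J,w}\{y_i-m_{\theta,J}(z_i)\}\Big].$$
The estimator is $\tilde m=m_{\tilde\theta,J}+\tau_{\tilde\theta}$.

Both new terms are sums over $Q\in\mathcal D_J$, and each summand depends only on the entries of $Q$ and its ancestors. Hence the algorithm of Section 2.2 still applies. Its cost remains polynomial, because $k_{J'}\le n\vee n^{\gamma/2}$.

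**Theorem 3.1.** *Assume (A1), (A2) and (A4). There is a constant $\eta_0>0$ such that, for fixed $\eta\in(0,\eta_0]$, $\gamma\notin\{1,q_1,q_0,q_1+2,q_0+2\}$ and every $w\in[0,1]$,*
$$\sup_{\mathcal P}\mathrm{Reg}_w(\tilde m)\le C\tilde r_n(w).$$
*At the five excluded values the bound holds with an extra factor $(\log n)^2$. If $L\ge L_0$, then for every $\gamma$ and $w$, every estimator $\bar m$ satisfies $\sup_{\mathcal P}\mathrm{Reg}_w(\bar m)\ge c\tilde r_n(w)$.*

Thus dropping model (2.1) leaves the rate unchanged at every width when $d/\beta<4+1/s$. At $w=0$ it leaves the rate unchanged when $d/\beta<4+3/(s-1)$. Neither threshold can be raised.

## 4. Bandwidth Selection and Comparison

### 4.1. A validation rule

Yao and Xiang (2016) ask how cross-validation might be adapted to modal regression; see Zhou and Huang (2019) for practical proposals. For prediction, the following hold-out rule suffices.

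Let $m_1,\dots,m_M$ be candidates, and take a validation sample of size $n$ independent of them. For dyadic $h\in[n^{-1/2},1]$, let $\hat V_h(m)$ be the validation average of $\phi_{h,w}\{y-m(z)\}$, and put
$$t(h)=\{n(w\vee h)\}^{-1/2}\log n .$$
Let $\hat h$ be the largest $h$ in this grid such that
$$\max_{k}|\hat V_h(m_k)-\hat V_{h'}(m_k)|\le4t(h')\quad\text{for all }h'\le h\text{ in the grid}.$$
Select the candidate $\check m$ that maximizes $\hat V_{\hat h}$. Put $\delta_n=\min\{n^{-s/(2s+1)},(nw)^{-1/2}\}\log n$.

**Theorem 4.1.** *(i) Under (A1) and (A4), if $M\le n$, then conditionally on the candidates,*
$$\mathrm EV_w(\check m)\ge\max_kV_w(m_k)-C\delta_n .$$

*(ii) Suppose it is known only that $2\le s\le\bar s$ and $0<\underline\beta\le\beta\le\bar\beta$, and that $\gamma$ is not one of the five values in Theorem 3.1. Choose $\phi$ for $\bar s$ and $\nu$ for $\bar\beta$. As candidates take all $\hat m$ and $\tilde m$, with $s$ and $\beta$ on grids of spacing $1/\log n$ starting from $2$ and $\underline\beta$, and with dyadic $\eta\in[1/n,1]$. Then*
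$$\sup_{\mathcal P_w}\mathrm{Reg}_w(\check m)\le C\{r_n(w)+\delta_n\},\qquad\sup_{\mathcal P}\mathrm{Reg}_w(\check m)\le C\{\tilde r_n(w)+\delta_n\}.$$
*Here $\delta_n\le Cr_n(w)$ if $\gamma>1$ or $w\le(\log n)^{-2/\gamma}$, and $\delta_n\le Cr_n(w)\log n$ always.*

The procedure in (ii) does not use $L$, and does not need to know whether (2.1) holds.

### 4.2. Local polynomial modal regression

At a point $u_0$, the estimator of Yao and Xiang (2016) maximizes
$$\sum_{i=1}^n K_{h_1}(u_i-u_0)\,\phi_{h_2}\{y_i-P(z_i)\}$$
over $P(z)=\sum_lP_l(u)x_l$, with polynomials $P_l$ of fixed degree, and returns $\hat P(x,u_0)$. In this subsection $h_1$ and $h_2$ denote its two bandwidths.

**Theorem 4.2.** *Let $w=0$ and $L\ge L_0$, and let $h_1$ and $h_2$ be non-random.*

*(i) If $\bar m(x,u)$ uses only the observations with $\|u_i-u\|_\infty\le h_1$, then*
$$\sup_{\mathcal P_0}\mathrm{Reg}_0(\bar m)\ge c\min\{1,(nh_1^d)^{-s/(2s+1)}\}.$$

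*(ii) Let $\bar m$ be the local polynomial modal estimator with $K$ uniform on $[-1,1]^d$ and any response kernel. Suppose ties between polynomials are broken by a rule that does not depend on $u_0$. Then, whatever $h_1$ and $h_2$ are,*
$$\sup_{\mathcal P_0}\mathrm{Reg}_0(\bar m)\ge cn^{-2/(2q_1+\gamma)}.$$

For $s>2$ we have $2q_1>q_0$ and $2\gamma/s<\gamma$. The bound in (ii) therefore exceeds $r_n(0)$ by a power of $n$ for every $\gamma$.

For example, take $d=1$, $\beta=2$ and $s=3$, where the optimal regret is $n^{-2/5}$. The bandwidth $h_1\asymp n^{-1/8}$ of Yao and Xiang (2016) gives worst-case regret at least $cn^{-3/8}$, for any $K$ supported on $[-1,1]$. With a uniform $K$, no bandwidth does better than $cn^{-12/31}$. These are worst-case statements over $\mathcal P_0$, which contains densities with nearly flat tops. They do not conflict with results that assume curvature.

## 5. Concluding Remarks

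We have found the minimax loss of coverage for nonparametric and varying coefficient modal regression, at every half-width in $[0,1]$, with and without a correct model. The conditions concern only boundedness of the design and smoothness in the response. The optimal procedure replaces one pair of bandwidths by a sequence of pairs, with a wide response kernel at fine covariate resolutions and a narrow one at coarse resolutions.

Several questions remain. We have not determined the logarithmic factors at the five exceptional values of $\gamma$. The upper bound of Theorem 3.1 uses the bound on the density of $U$, whereas that of Theorem 2.1 does not. Finally, the exponent in the running time grows with $p$, $d$ and $\beta$ and is large. We report no simulations, and a practical implementation would need to prune the tree.

## Appendix

For $t>0$, the norm $\|g\|_{C^t}$ is the largest of two sets of quantities: the supremum norms of the derivatives of order less than $t$, and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of the derivatives of order $\lceil t\rceil-1$.

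**Technical Conditions:**

(A1) $s\ge2$, and $\|f(\cdot\mid z)\|_{C^s}\le L$ for every $z$.

(A2) $U$ has a density bounded by $L$.

(A3) Model (2.1) holds.

(A4) $\phi$ is even, continuously differentiable and supported on $[-1,1]$. Moreover $\int\phi=1$ and $\int t^k\phi(t)\,dt=0$ for $1\le k\le\lceil s\rceil$.

By (A1), $f_w$ and $f_w'$ are bounded by $L$, and $f_w'$ is $L$-Lipschitz. Hence
$$\big|V_w(m+\tau)-V_w(m)-\mathrm E[f_w'\{m(Z)\mid Z\}\tau(Z)]\big|\le\tfrac L2\,\mathrm E\tau(Z)^2 .\tag{A.1}$$

We use Bernstein's inequality in the following form. For independent, identically distributed variables bounded by $B$ and with second moment at most $v^2$, the sample mean is within $C\{v(t/n)^{1/2}+Bt/n\}$ of its expectation with probability at least $1-2e^{-t}$. Consequently the expected maximum of $N$ such deviations obeys the same bound with $t=\log(2N)$.

**Lemma A.1.** *(i) If $\epsilon\ge\epsilon_*$, then $h(\epsilon)=(n\epsilon^\gamma)^{-1/(2s+1)}$ and $a\{h(\epsilon)\}\le\epsilon_*$. Also $R(\epsilon_*)=\epsilon_*^2$. If $\epsilon<\epsilon_*$, then $R(\epsilon)=\epsilon a\{h(\epsilon)\}$ and $\epsilon/a\{h(\epsilon)\}\le(\epsilon/\epsilon_*)^{2/3}$.*

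*(ii) $r_n(w)=\max_{[\epsilon_*,1]}R$ and $\tilde r_n(w)=\max_{(0,1]}R$. Both maxima are attained at points with $\epsilon\le w\vee h(\epsilon)$, and both are at least $n^{-1/2}$.*

*(iii) Outside the values of $\gamma$ excluded in Theorems 2.1 and 3.1, respectively,*
$$\sum_{j\le J}R(\epsilon_j)\le Cr_n(w),\qquad\sum_{j\le J'}R(\epsilon_j)^{1/2}\le C\tilde r_n(w)^{1/2}.$$
*At the excluded values these hold with an extra factor $\log n$.*

*Proof.* The function $a$ is increasing, with $a(h)\le h$ and $a(1)=1$. Its inverse is $a^{-1}(\epsilon)=\epsilon^{1/(s-1)}\vee(w\epsilon)^{1/s}$. Hence $\epsilon_*$ is the root of $n\epsilon^\gamma a^{-1}(\epsilon)^{2s+1}=1$, which gives the claims in (i) for $\epsilon\ge\epsilon_*$.

If $\epsilon<\epsilon_*$, then (2.2) holds strictly at $h=a^{-1}(\epsilon)$. So $\epsilon<a\{h(\epsilon)\}\le h(\epsilon)$, and $R(\epsilon)=\epsilon a\{h(\epsilon)\}$. In this range either $h(\epsilon)=1$, or $h=h(\epsilon)$ solves $n\epsilon^{\gamma-1}h^{2s+1}a(h)=1$.

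It follows that $R$ is continuous, and is a constant times a power of $\epsilon$ on each of the following intervals, some of which may be empty. In the table, $h=h(\epsilon)$.

| Row | Range | $R(\epsilon)$ | Exponent of $\epsilon$ |
|---|---|---|---|
| 1 | $\epsilon\ge\epsilon_*$, $h\le w\le\epsilon$ | $h^{s+1/2}w^{-1/2}$ | $-\gamma/2$ |
| 2 | $\epsilon\ge\epsilon_*$, $w\le h\le\epsilon$ | $h^s$ | $-\gamma/q_1$ |
| 3 | $\epsilon\ge\epsilon_*$, $h\le\epsilon\le w$ | $h^{s+1/2}\epsilon^{1/2}/w$ | $(1-\gamma)/2$ |
| 4 | $\epsilon\ge\epsilon_*$, $\epsilon\le h\le w$ | $\epsilon h^s/w$ | $1-\gamma/q_1$ |
| 5 | $\epsilon\ge\epsilon_*$, $\epsilon\vee w\le h$ | $\epsilon h^{s-1}$ | $1-\gamma/q_0$ |
| 6 | $\epsilon<\epsilon_*$, $h\le w$, $h<1$ | $\epsilon h^s/w$ | $1-(\gamma-1)/(q_1+1)$ |
| 7 | $\epsilon<\epsilon_*$, $w\le h<1$ | $\epsilon h^{s-1}$ | $1-(\gamma-1)/(q_0+1)$ |
| 8 | $\epsilon<\epsilon_*$, $h=1$ | $\epsilon$ | $1$ |

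The last three exponents are below $4/3$. Hence $a\{h(\epsilon)\}\ge\epsilon_*(\epsilon/\epsilon_*)^{1/3}$ for $\epsilon<\epsilon_*$, which completes (i).

On $[\epsilon_*,1]$ we have $h(\epsilon)=\epsilon$ at $\epsilon=b_n$. We have $h(\epsilon)=w$ at $\epsilon_w=(nw^{2s+1})^{-1/\gamma}$, provided this point is in the range, and $\epsilon_w\ge\epsilon_*$ exactly when $w\le b_n'$. The signs of the exponents show that, in the four cases of (2.5), the maximum is attained at
$$w\vee b_n,\qquad b_n,\qquad\epsilon_*\vee(b_n\wedge\epsilon_w),\qquad\epsilon_*,$$
respectively. Substitution gives (2.5). In the third case the three terms apply for $w\le b_n$, $b_n\le w\le b_n'$ and $w\ge b_n'$. They join continuously and have decreasing exponents in $w$, so the one that applies is the smallest.

On $(0,\epsilon_*]$, the function $R$ is nondecreasing except in the first two cases of (3.1). In those cases its maximum is at the point where $h(\epsilon)$ reaches $1$ or $w$, respectively, and $r_n(w)=R(\epsilon_*)$. This gives (3.1). Rows 1 and 2 have negative exponents, so the maxima are attained where $\epsilon\le w\vee h(\epsilon)$. Also
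$$R(1)=\{n(w\vee n^{-1/(2s+1)})\}^{-1/2}\ge n^{-1/2}.$$
This proves (ii).

On an interval with a nonzero exponent, each sum in (iii) is geometric and is bounded by a multiple of its largest term. The exponents vanish only at the excluded values of $\gamma$, and there we use $J\le J'\le C\log n$. ∎

**Lemma A.2.** *There is an integer $A=A(d,\nu)$ such that every $m\in\mathcal M$ has an array $\theta$ with $\|m-m_{\theta,j}\|_\infty\le C\epsilon_j$ for all $j\ge0$.*

*Proof.* Treat each coefficient function $g=g_l$ separately. On $Q\in\mathcal D_j$, the Taylor polynomial $T_Q$ of $g$ at $u_Q$, of degree $\lceil\beta\rceil-1$, is within $C_0\epsilon_j$ of $g$. Let $D_0=D/p$ and $C_1=1+C_0+D_0$.

Suppose the approximation $g^{j-1}$ at level $j-1$ is within $C_1\epsilon_{j-1}$ of $g$. This is true for $g^{-1}=0$. Then $T_Q-g^{j-1}$ is a polynomial on $Q$ bounded by $(C_0+2^{\nu+1}C_1)\epsilon_j$. By equivalence of norms, its coefficients in the monomials $\{2^j(u-u_Q)\}^\alpha$ are at most $A\epsilon_j$ in absolute value, for some integer $A=A(d,\nu)$.

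Round these coefficients to multiples of $\epsilon_j$, and add the resulting polynomial to $g^{j-1}$. The new error is at most $(C_0+D_0/2)\epsilon_j\le C_1\epsilon_j$, which completes the induction. ∎

**Lemma A.3.** *Assume (A1) and (A4). Let $0<h\le1$ and $W=w\vee h$, and suppress $z$. Then*
$$\|f_w*\phi_h-f_w\|_\infty\le Ch\,a(h),\qquad\|(f_w*\phi_h)'-f_w'\|_\infty\le Ca(h),\tag{A.2}$$
$$\|\phi_{h,w}\|_\infty\le\frac CW,\quad\|\phi_{h,w}\|_1\le C,\quad\|\phi_{h,w}'\|_\infty\le\frac C{hW},\quad\|\phi_{h,w}'\|_1\le\frac CW.\tag{A.3}$$
*Consequently, if $\psi(y)=\phi_{h,w}(y-t)-\phi_{h,w}(y-t')$ and $|t-t'|\le\delta$, then*
$$\Big|\int\psi f-f_w(t)+f_w(t')\Big|\le Ca(h)(\delta\wedge h),\quad\|\psi\|_\infty\le C\frac{\delta\wedge h}{hW},\quad\int\psi^2f\le C\frac{(\delta\wedge h)(\delta\wedge W)}{hW^2}.\tag{A.4}$$

*Proof.* Let $F$ be the distribution function of $f$, and put $\zeta=F*\phi_h-F$. Taylor's theorem and (A4) give $\|\zeta^{(k)}\|_\infty\le Ch^{s+1-k}$ for $k=0,1,2$. For $w>0$,
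$$(f_w*\phi_h-f_w)(t)=\frac{\zeta(t+w)-\zeta(t-w)}{2w}.$$
This is bounded both by $\|\zeta\|_\infty/w$ and by $\|\zeta'\|_\infty$. Its derivative is bounded both by $\|\zeta'\|_\infty/w$ and by $\|\zeta''\|_\infty$. For $w=0$ the left side equals $\zeta'(t)$. This proves (A.2).

The bounds (A.3) follow from Young's inequality and the identity
$$\phi_{h,w}'(y)=\frac{\phi_h(y+w)-\phi_h(y-w)}{2w}.$$

Finally, $\int\phi_{h,w}(y-t)f(y)\,dy=(f_w*\phi_h)(t)$, so (A.2) gives the first bound in (A.4). The second follows from (A.3). So does $\|\psi\|_1\le C(\delta\wedge W)/W$, and the third bound follows from $\int\psi^2f\le L\|\psi\|_\infty\|\psi\|_1$. ∎

*Proof of Theorem 2.1.* Fix $j\le J$, and write $h=h_j$ and $W=w\vee h$. There are at most $\exp(Ck_j)$ pairs $(m_{\theta,j},m_{\theta,j-1})$, and the members of each pair differ by at most $AD\epsilon_j$. By (2.3), $k_j/n=h^{2s+1}$.

Apply (A.4) conditionally on $Z$, followed by Bernstein's inequality. The $j$th term of (2.4) then estimates $V_w(m_{\theta,j})-V_w(m_{\theta,j-1})$ with expected maximal error at most
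$$C\Big[a(h)(\epsilon_j\wedge h)+\Big\{\frac{(\epsilon_j\wedge h)(\epsilon_j\wedge W)}{hW^2}\,h^{2s+1}\Big\}^{1/2}+\frac{\epsilon_j\wedge h}{hW}\,h^{2s+1}\Big].$$
The middle term equals $R(\epsilon_j)$. The first term is no larger, because $W\ge h$. The last is $h^s$ times the first. The targets telescope, so
$$\mathrm E\max_\theta|\ell(\theta)-V_w(m_{\theta,J})+V_w(0)|\le C\sum_{j\le J}R(\epsilon_j).\tag{A.5}$$

Let $\theta^*$ be the array that Lemma A.2 assigns to $m^*$. By (2.1), $f_w'\{m^*(z)\mid z\}=0$. Hence (A.1) and $\epsilon_J<2^\beta\epsilon_*$ give
$$V_w(m^*)-V_w(m_{\theta^*,J})\le C\epsilon_J^2\le C\epsilon_*^2=CR(\epsilon_*).$$
Since $\ell(\hat\theta)\ge\ell(\theta^*)$, the regret is at most this quantity plus twice the left side of (A.5). Lemma A.1 completes the proof. ∎

*Proof of Theorem 2.2 and of the lower bound in Theorem 3.1.* Fix $\epsilon\in(0,1]$, put $h=h(\epsilon)$, and suppose $\epsilon\le W=w\vee h$. We construct distributions in $\mathcal P$ over which every estimator has average regret at least $cR(\epsilon)$. They lie in $\mathcal P_w$ if $\epsilon\ge\epsilon_*$. By Lemma A.1(ii), this proves both lower bounds. We use two small constants, choosing $c_2$ first and then $c_1\le1$.

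*Step 1: the perturbation.* Put $v=\epsilon\vee h$ and $B=c_1R(\epsilon)/\epsilon$. Then $W=w\vee v$ and $BW=c_1h^s(h/v)^{1/2}$. Therefore
$$B\le a(h),\qquad BW\le c_1v^s,\qquad(BW)^2v=c_1^2h^{2s+1}.$$
Let $\chi_1$ be smooth and odd, equal to $y$ on $[-5,5]$, and supported on $[-6,6]$. Let $\chi_2$ be smooth and even, with values in $[0,1]$, equal to $1$ on $[-1,1]$, and supported on $[-2,2]$. Define
$$\xi(y)=\begin{cases}Bv\,\chi_1(y/v),&w\le4v,\\ Bw\,[\chi_2\{(y-w)/v\}-\chi_2\{(y+w)/v\}],&w>4v.\end{cases}$$
This function is odd and supported on $[-6,6]$. It satisfies
$$\|\xi\|_{C^s}\le Cc_1,\qquad\|\xi\|_2^2\le Cc_1^2h^{2s+1}.$$

Let $\xi_w(t)$ be the average of $\xi$ over $[t-w,t+w]$. When $w\le4v$ and $|t|\le v$, the function $\xi$ is linear on this interval. When $w>4v$, we use $\xi_w'(t)=\{\xi(t+w)-\xi(t-w)\}/(2w)$. In both cases, for an absolute constant $C_1\ge1$,
$$\xi_w(t)=Bt\ \ (|t|\le v),\qquad|\xi_w(t)|\le C_1B|t|\ \ (t\in\mathbb R),\qquad\xi_w(t)=0\ \ (|t|>7).\tag{A.6}$$

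*Step 2: the distributions.* Let $U$ be uniform and independent of $X$, and give $X$ any fixed law. Divide $[0,1)^d$ into $k=\lceil\epsilon^{-1/\beta}\rceil^d$ equal cubes $Q$. Fix a smooth nonzero function $\omega$ with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\omega_Q$ be its rescaled copy on $Q$.

Put $\delta=c_2\epsilon$. Choose $c_2\le1/(2C_1)$ so small that
$$m_\sigma(z)=\delta\sum_Q\sigma_Q\omega_Q(u)$$
belongs to $\mathcal M$ for all signs $\sigma_Q=\pm1$.

Let $\kappa_0=10^{-4}$ and $\kappa=\min\{\kappa_0,B/(2\delta)\}$. Let $\Psi$ be smooth and even, with values in $[0,1]$, equal to $1$ on $[-8,8]$, and supported on $[-9,9]$. Put
$$f^\circ(y)=(c_\kappa-\kappa y^2)\Psi(y),$$
where $c_\kappa\ge1/18$ makes the integral one. Then $f^\circ\ge0$, and $f^\circ\ge0.04$ on $[-8,8]$. For $u\in Q$, define
$$f_\sigma(y\mid z)=f^\circ(y)+\sigma_Q\omega_Q(u)\xi(y).$$
For small $c_1$ this is a density, it is at least $0.02$ on the support of $\xi$, and it satisfies (A1) if $L\ge L_0$. Its moving average is
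$$f_{\sigma,w}(t\mid z)=f_w^\circ(0)-\Lambda(t)+\sigma_Q\omega_Q(u)\xi_w(t).\tag{A.7}$$
Here $\Lambda(t)=\kappa t^2$ for $|t|\le7$. For $|t|>7$ we have $\Lambda(t)>0$, because $f^\circ(y)\le c_\kappa-36\kappa$ for $|y|\ge6$.

Suppose $\epsilon\ge\epsilon_*$. Then $R(\epsilon)\le\epsilon a(h)\le\epsilon^2$, so $\kappa=B/(2\delta)$ provided $c_1\le2c_2\kappa_0$. By (A.6), the unique maximizer of (A.7) on $[-v,v]$ is $t=m_\sigma(z)$. Since $\kappa v\ge C_1B$, (A.7) is less than $f_w^\circ(0)$ when $|t|>v$. Hence (2.1) holds, with unique maximizer $m_\sigma$.

*Step 3: the regret.* Let $I=\int\omega^2$. For every $\epsilon$, (A.6) and (A.7) give
$$V_w(m_\sigma)-f_w^\circ(0)=(B\delta-\kappa\delta^2)I\ge B\delta I/2 .\tag{A.8}$$

Give the signs independent uniform priors, and let $\mu_Q$ be the posterior mean of $\sigma_Q$. For any prediction $t$ at $z$, the posterior mean of (A.7) exceeds $f_w^\circ(0)$ by at most
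$$\sup_t\{-\kappa t^2+C_1B|\mu_Q|\omega_Q(u)|t|\}=\frac{C_1^2B^2\mu_Q^2\omega_Q(u)^2}{4\kappa}.$$
Moreover $B^2/\kappa\le CB\delta\max\{1,a(h)/\epsilon\}$, where $C$ does not depend on $c_1$.

To bound $\mathrm E\mu_Q^2$, condition also on the other signs. By Jensen's inequality this can only increase it. Let $p_+$ and $p_-$ be the two resulting densities of the sample. Squared Hellinger distance is subadditive over independent observations, so
$$\mathrm E\mu_Q^2\le\max\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\max\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{Cn\|\xi\|_2^2}k\le Cc_1^2n\epsilon^\gamma h^{2s+1},$$
where the maxima are over the other signs.

Combining these bounds with (2.2), the prior average of $\mathrm EV_w(\bar m)-f_w^\circ(0)$ is at most $Cc_1^2B\delta I$. For small $c_1$ this is at most $B\delta I/4$. By (A.8), the average regret is at least $B\delta I/4=c_1c_2IR(\epsilon)/4$. ∎

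*Proof of the upper bound in Theorem 3.1.* Write $a_j=a(h_j)$ and $W_j=w\vee h_j$. Let $\bar R=\{\sum_{j\le J'}R(\epsilon_j)^{1/2}\}^2$. By Lemma A.1(iii), it is enough to bound the regret by $C\{\bar R+\tilde r_n(w)\}$.

For $J<j\le J'$ we have $\epsilon_ja_j=R(\epsilon_j)\le\tilde r_n(w)<\epsilon_j$. Hence $h_j<1$, and (2.2) holds with equality. Together with Lemma A.1(i), this gives
$$\frac{k_j}{nh_jW_j^2}=\frac{a_j^2}{\lambda_j},\qquad\lambda_ja_j^2=\frac{\epsilon_j^2}{\lambda_j}=R(\epsilon_j),\qquad\lambda_j<1,\qquad\sum_j\lambda_j\le C.\tag{A.9}$$

*Step 1: selection.* Condition on the second sample, so that the functions $\tau_\theta$ are fixed. The entries of $\mathbf x_Q$ are bounded by one, so (A2) gives $\mathrm E\tau_\theta(Z)^2\le LN_\theta^2$.

Apply (A.4) with $\delta=|\tau_\theta(z)|$. As an estimate of $V_w(m_{\theta,J}+\tau_\theta)-V_w(m_{\theta,J})$, the statistic $\ell_+(\theta)$ has bias at most $Ca_JN_\theta$. Its summands are bounded by $C/W_J$, and have second moments at most $CN_\theta^2/(h_JW_J^2)$. By (2.3),
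$$\frac{k_J}{nW_J}\le\frac{k_J}{nh_JW_J^2}=a_J^2\le\epsilon_*^2.$$

Use Bernstein's inequality and a union bound over at most $\exp(Ck_J)$ arrays. With probability at least $1-e^{-t}$, for every $\theta$ the error of $\ell_+(\theta)$ is at most
$$C\epsilon_*N_\theta(1+t)^{1/2}+C\epsilon_*^2(1+t)\le N_\theta^2+C\epsilon_*^2(1+t).$$
Integrate over $t$ and add (A.5). We obtain $\mathrm E\Delta\le C(\bar R+\epsilon_*^2)$, where
$$\Delta=\max_\theta\Big\{|\ell(\theta)+\ell_+(\theta)-V_w(m_{\theta,J}+\tau_\theta)+V_w(0)|-N_\theta^2\Big\}.$$
By the definition of $\tilde\theta$, for every $\theta$,
$$V_w(\tilde m)\ge V_w(m_{\theta,J}+\tau_\theta)-2N_\theta^2-2\Delta.\tag{A.10}$$

*Step 2: the gain of a competitor.* Fix $m\in\mathcal M$, and let $\theta$ be its array from Lemma A.2. For $J<j\le J'$ and $Q\in\mathcal D_j$, put
$$G_Q=k_j\,\mathrm E[f_w'\{m_{\theta,J}(Z)\mid Z\}\mathbf x_Q(Z)],\qquad T_j^2=k_j^{-1}\sum_{Q\in\mathcal D_j}\|G_Q\|^2.$$
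Since $f_w$ is Lipschitz, $V_w(m)-V_w(m_{\theta,J'})\le C\epsilon_{J'}\le C\tilde r_n(w)$. Also $\|m_{\theta,J'}-m_{\theta,J}\|_\infty\le C\epsilon_*$. Thus (A.1) and the Cauchy–Schwarz inequality give
$$V_w(m)\le V_w(m_{\theta,J})+C_2\sum_j\epsilon_jT_j+C\tilde r_n(w).\tag{A.11}$$

*Step 3: the gain of the gradient step.* Write $\hat G_Q=\hat G_Q(\theta)$. By (A2), $k_j\,\mathrm P(U\in Q)\le L$. Hence (A.2), (A.3) and (A.9) give
$$\|\mathrm E\hat G_Q-G_Q\|\le Ca_j,\qquad\operatorname{tr}\operatorname{Cov}(\hat G_Q)\le\frac{Ck_j}{nh_jW_j^2}=\frac{Ca_j^2}{\lambda_j}.$$
The linear term in (A.1) for the step $\tau_\theta$ therefore has expectation
$$\eta\sum_j\frac{\lambda_j}{k_j}\sum_QG_Q^T\mathrm E\hat G_Q\ge\frac\eta2\sum_j\lambda_jT_j^2-C\eta\sum_jR(\epsilon_j).$$
Minkowski's inequality gives
$$(\mathrm EN_\theta^2)^{1/2}\le C\eta\sum_j\lambda_j(T_j+a_j\lambda_j^{-1/2}).$$
By (A.9) and the Cauchy–Schwarz inequality,
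$$\mathrm EN_\theta^2\le C\eta^2\Big(\sum_j\lambda_jT_j^2+\bar R\Big).$$
The remainder in (A.1) is at most $L^2N_\theta^2/2$. So, if $\eta\le\eta_0$ and $\eta_0$ is small enough,
$$\mathrm E\{V_w(m_{\theta,J}+\tau_\theta)-2N_\theta^2\}\ge V_w(m_{\theta,J})+\frac\eta4\sum_j\lambda_jT_j^2-C\bar R.\tag{A.12}$$

Finally, by (A.9),
$$C_2\epsilon_jT_j\le\frac\eta4\lambda_jT_j^2+\frac{C_2^2}\eta R(\epsilon_j).$$
Combining (A.10)–(A.12), the terms in $T_j$ cancel. We obtain $V_w(m)-\mathrm EV_w(\tilde m)\le C\{\bar R+\tilde r_n(w)\}$, uniformly in $m\in\mathcal M$. ∎

*Proof of Theorem 4.1.* The regret is at most $L$, so we may assume that $n$ is large.

(i) By (A.3), the summands of $\hat V_h$ are bounded by $C/W$ and have second moments at most $C/W$. Also $nW\ge n^{1/2}$. By Bernstein's inequality, with probability at least $1-1/n$, every $\hat V_h(m_k)$ is within $t(h)$ of its mean. We work on this event.

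By (A.2), the bias is at most $Ch^{s+1}/W$. The ratio of this bound to $t(h)$ increases with $h$, and is at most $Cn^{1/2}h^{s+1/2}/\log n$. Let $h^\circ$ be the largest grid point at which the ratio is at most one. Then $h^\circ\ge cn^{-1/(2s+1)}$, and so $t(h^\circ)\le C\delta_n$.

For $h\le h^\circ$, all the errors $|\hat V_h(m_k)-V_w(m_k)|$ are at most $2t(h)$. Since $t$ is nonincreasing, it follows that $\hat h\ge h^\circ$. The definition of $\hat h$ then gives
$$\max_k|\hat V_{\hat h}(m_k)-V_w(m_k)|\le6t(h^\circ).$$
So the selected candidate loses at most $12t(h^\circ)$. The complementary event contributes at most $L/n$.

(ii) There are $O(\log^3n)$ candidates. Choose the grid points $s'\le s$ and $\beta'\le\beta$ that lie within $1/\log n$ of the true values, and a dyadic $\eta\in[\eta_0/2,\eta_0]$.

The upper bounds use smoothness only through (A.1) and Lemmas A.2 and A.3. These remain true with $(s',\beta')$ in place of $(s,\beta)$. For large $n$, the exponents in the table stay bounded away from zero, so the constants, including $\eta_0$, can be taken uniform. The corresponding candidates therefore satisfy Theorems 2.1 and 3.1, with the rates evaluated at $(s',\beta')$.

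For $w\le1/n$, the rates equal their values at $w=0$. For $w\ge1/n$, (2.5) and (3.1) show that their logarithms are locally Lipschitz in $(s,\gamma)$, with constant $O(\log n)$. Hence replacing $(s,\beta)$ by $(s',\beta')$ changes the rates by a bounded factor. Now apply (i).

For the last assertion, note that $\delta_n=R(1)\log n\le r_n(w)\log n$. If $w\le b_n$, or if $\gamma>1$, then $R(b_n)/R(1)$ is at least a positive power of $n$. If $w\ge b_n$, then $R(w)/R(1)=w^{-\gamma/2}$, which is at least $\log n$ when $w\le(\log n)^{-2/\gamma}$. ∎

*Proof of Theorem 4.2.* (i) Use the construction in the proof of Theorem 2.2, with $w=0$, a single cube, $\omega\equiv1$ and
$$\epsilon=h=\min\{1,(nh_1^d)^{-1/(2s+1)}\}.$$
Replace $R(\epsilon)$ by $\rho(\epsilon,h)=h^s$. Since $h^s\le\epsilon^2$, both distributions lie in $\mathcal P_0$.

In Step 3, replace $\mu_Q$ by the posterior mean $\mu$ given only the observations within distance $h_1$ of $u$. The Hellinger bound becomes
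$$\mathrm E\mu^2\le Cc_1^2n(2h_1)^dh^{2s+1}\le Cc_1^2.$$
Since $a(h)\le\epsilon$, the same argument gives regret at least $ch^s$.

(ii) Put $l=h_1\wedge\frac14$ and $N=\lfloor1/(3l)\rfloor$. Let $U$ be uniform on the union of the cubes of side $l$ whose lower corners lie in $3l\{0,\dots,N-1\}^d$, and let $X$ be independent of $U$. The density of $U$ is at most $6^d$, which we may take to be at most $L_0$.

For every $u_0$ in one of these cubes, the window contains exactly the observations in that cube, with equal weights. Thus, for each $x$, the estimator is a single polynomial in $u$ on the cube.

Take $m^*=\delta\sum_Q\omega_Q$, with $\delta=cl^\beta\le1$ and $c$ small enough that $m^*\in\mathcal M$. Take $f(y\mid z)=f^\circ\{y-m^*(z)\}$, with $\kappa=\kappa_0$. Since $f^\circ(0)-f^\circ(t)\ge\kappa_0(t^2\wedge1)$, the regret is at least
$$\kappa_0\delta^2\inf_P\int_{[0,1]^d}\{(P-\omega)^2\wedge1\}\,du,$$
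where $P$ ranges over polynomials of the given degree. The infimum is positive, because a finite-dimensional space is closed under convergence in measure and $\omega$ is not a polynomial.

Together with (i), the worst-case regret is at least
$$c\max\big[(h_1\wedge1)^{2\beta},\ \min\{1,(nh_1^d)^{-s/(2s+1)}\}\big].$$
The minimum of this expression over $h_1$ has order $n^{-2/(2q_1+\gamma)}$. ∎

## References

Ai, C., Fang, Y. and Xie, H. (2024). Data-driven policy learning for continuous treatments. arXiv:2402.02535.

Cesa-Bianchi, N., Gaillard, P., Gentile, C. and Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *Conference on Learning Theory*. arXiv:1702.08211.

Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression. *Annals of Statistics*, 44, 489–514.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Annals of Statistics*, 25, 1870–1911.

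Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 290–330.

Feng, Y., Fan, J. and Suykens, J. A. K. (2020). A statistical learning approach to modal regression. *Journal of Machine Learning Research*, 21(2), 1–35.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *Conference on Learning Theory*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56, 607–617.

Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *International Conference on Artificial Intelligence and Statistics*.

Kemp, G. C. R. and Santos Silva, J. M. C. (2012). Regression towards the mode. *Journal of Econometrics*, 170, 92–101.

Lee, M. J. (1989). Mode regression. *Journal of Econometrics*, 42, 337–349.

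Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 454–466.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23, 789–824.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Yao, W. and Li, L. (2014). A new regression model: modal linear regression. *Scandinavian Journal of Statistics*, 41, 656–671.

Yao, W. and Xiang, S. (2016). Nonparametric and varying coefficient modal regression. arXiv preprint.

Zhou, H. and Huang, X. (2019). Bandwidth selection for nonparametric modal regression. *Communications in Statistics – Simulation and Computation*, 48, 968–984.
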